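# Source conditions from conditional stability and the saturation of convex regularization in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what convergence rates regularization can reach if the norm, or more generally the convex penalty, may be fitted to a bounded and possibly non-convex set $M$ of solutions with a concave conditional stability modulus $\omega$. An exact criterion is given for the existence of a convex penalty satisfying a variational source condition on $M$.

Let the forward operator be linear, or let it satisfy a tangential cone condition with constant below $1/3$ and have derivatives comparable with one fixed operator. If the data space is $q$-convex, then for a suitable convex penalty all elements of $M$ satisfy the benchmark source condition, and the iteratively regularized Gauss–Newton method converges at the rate $\omega(\delta^{1/q})$. Such a passage from stability to source conditions is possible for all linear problems exactly when the data space is superreflexive.

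For $\omega(t)=Ct^\theta$ we prove matching worst-case lower bounds that hold for every convex penalty. The best exponent that can be guaranteed is $\theta/\max\{2,R\}$ for the discrepancy principle with data in $L^R$, $1<R<\infty$. It is $2\theta/(2+\theta)$ for Hilbert data if the parameter choice is free and the penalty may depend on $\delta$. For Hilbert data, one further Newton step with a linearly tilted penalty restores the rate $\omega(\delta)$.

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, $\mathcal D\subseteq X$ a convex set and $F:\mathcal D\to Y$. Our subject is the ill-posed equation

$$F(x)=y, \tag{1}$$

whose solution $x^\dagger$ is to be approximated from data $y^\delta$ with

$$\|y-y^\delta\|\le\delta. \tag{2}$$

We suppose that $x^\dagger$ lies in a known nonempty bounded set $M\subseteq\mathcal D$. This set need not be convex. It may consist of sparse vectors, of functions with a few jumps, or of the points of a manifold.

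Convergence rates are usually derived from one of two kinds of hypotheses. The first is a conditional stability estimate (see [4, 21])

$$\|m-m'\|\le\omega(\|F(m)-F(m')\|)\qquad\text{for all } m,m'\in M. \tag{3}$$

Here $\omega$ is a concave and unbounded index function, where an index function is a continuous, strictly increasing function on $[0,\infty)$ that vanishes at zero.

The second kind refers to a *penalty*, by which we always mean a proper convex functional $\mathcal R:X\to(-\infty,\infty]$. It comprises the benchmark source condition

$$\exists\,w\in Y^*:\quad F'(x^\dagger)^*w\in\partial\mathcal R(x^\dagger) \tag{4}$$

and the variational inequalities that go back to [10]. We write the latter, for $\mathcal R$ finite on $M$ and index functions $\psi,\varphi$, as

$$\psi(\|x-m\|)\le\mathcal R(x)-\mathcal R(m)+\varphi(\|F(x)-F(m)\|)\qquad\text{for all } m\in M,\ x\in\mathcal D. \tag{5}$$

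Under (5), every $x$ with $\mathcal R(x)\le\mathcal R(x^\dagger)$ and $\|F(x)-y^\delta\|\le\tau\delta$ has an error of at most $\psi^{-1}(\varphi((1+\tau)\delta))$.

Kaltenbacher and Hofmann [14] proved rates for the iteratively regularized Gauss–Newton method (IRGNM) with $\mathcal R(x)=\|x-x_0\|^p$ under (4) and under weakened forms of it. General convex penalties were treated in [12, 13]. The examples in [14, section 5] indicate that (4) becomes less restrictive when Hilbert norms are exchanged for well chosen Banach norms. This raises the question of how far that freedom reaches. Given $M$, is there a norm or a penalty for which all elements of $M$ satisfy (4)? And what is the best rate that any penalty can deliver?

It is known that (5) implies conditional stability, and the converse has been raised as a question, see [11] and the discussion in [21]. For a prescribed penalty, variational inequalities with unspecified $\varphi$ exist under weak assumptions [5], and sharp ones are available for Besov classes [20]. No rate can follow from (3) alone for a prescribed penalty, since (3) holds on every singleton. The penalty therefore has to be part of the question.

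Penalties satisfying source conditions have been trained numerically in [15], and optimal penalties for sparse and low-rank models are studied in [19]. For regression with Gaussian design, a gap between convex penalties and Bayesian procedures was established in [3]. We are not aware of earlier results that determine the rates attainable over all convex penalties under (3).

The purpose of this paper is to answer both questions. In section 2 we characterize the sets $M$ for which (5) holds with some penalty. Under assumptions (6), (7) below we then derive (4) and (5) from (3) for superreflexive $Y$, and we show that superreflexivity is necessary.

Sections 3 and 4 contain the rates. For $\omega(t)=Ct^\theta$, $0<\theta\le1$, the table lists the rates that can be guaranteed, uniformly on $M$, for all linear problems on reflexive spaces $X$.

| Method | Data space | Rate |
|---|---|---|
| best penalty, discrepancy principle | $L^R(0,1)$, $1<R<\infty$ | $\delta^{\theta/\max\{2,R\}}$ (sharp) |
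| best penalty, discrepancy principle | $L^\infty(0,1)$ | none |
| best $\delta$-dependent penalty, any parameter choice | $\ell^2$ | $\delta^{2\theta/(2+\theta)}$ (sharp) |
| IRGNM and one tilted step | Hilbert space | $\delta^\theta$ |

For $\theta=1$ and Hilbert data one recognizes the saturation orders $\delta^{1/2}$ and $\delta^{2/3}$ of quadratic Tikhonov regularization [8]. In the worst case they thus persist for every convex penalty. Section 5 shows that a loss already occurs in locating the edges of a blurred square wave. The penalties that we construct depend on $M$ and on the operator, and we make no claim that they are cheap to evaluate.

Where stated, we assume that there are operators $F'(x),T\in\mathcal L(X,Y)$ and constants $0\le c_{tc}<1\le K$ such that for all $x,\bar x\in\mathcal D$ and $h\in X$

$$\|F(\bar x)-F(x)-F'(x)(\bar x-x)\|\le c_{tc}\|F(\bar x)-F(x)\|, \tag{6}$$

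$$\|Th\|\le\|F'(x)h\|\le K\|Th\|. \tag{7}$$

With $K_1=K/(1-c_{tc})$ these conditions give

$$\tfrac12\|T(\bar x-x)\|\le\|F(\bar x)-F(x)\|\le K_1\|T(\bar x-x)\|. \tag{8}$$

For linear problems we take $F=T$, $\mathcal D=X$ and $K_1=1$.

We call $Y$ *$q$-convexifiable*, $2\le q<\infty$, if it has an equivalent norm $N$ with modulus of convexity at least $c\varepsilon^q$. By [22], the function $\phi=N^q/q$ then satisfies

$$\phi(y')\ge\phi(y)+\langle v,y'-y\rangle+c_Y\|y'-y\|^q\qquad\text{for all } y,y'\in Y,\ v\in\partial\phi(y) \tag{9}$$

with some $c_Y>0$. In a Hilbert space we take $\phi=\frac12\|\cdot\|^2$ and $c_Y=\frac12$.

A space is superreflexive if it has an equivalent uniformly convex norm. By Pisier's theorem [16] it is then $q$-convexifiable for some $q$. For $L^R$ with $1<R<\infty$ one has $q=\max\{2,R\}$, whereas $L^1$ and $L^\infty$ are not superreflexive. The letters $c,C$ denote positive constants that do not depend on $\delta$, $y^\delta$ or $x^\dagger$.

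## 2. Conditional stability and variational inequalities

A *stationary chain in $M$* consists of points $m_1,\dots,m_n\in M$, not necessarily distinct, a stochastic matrix $(P_{ij})$ and weights $\pi_i>0$ with $\sum_i\pi_iP_{ij}=\pi_j$. We associate with it the averages $x_i=\sum_jP_{ij}m_j$. The first result needs no assumption on $F$.

**Theorem 1.** *Let $\psi,\varphi$ be index functions. A penalty satisfying (5) exists if and only if every stationary chain in $M$ satisfies*

$$\sum_i\pi_i\,\psi(\|x_i-m_i\|)\le\sum_i\pi_i\,\varphi(\|F(x_i)-F(m_i)\|). \tag{10}$$

**Remark 1.** For the chain that exchanges two points, (10) is a conditional stability estimate. If $M$ is convex, then $x_i\in M$ and these chains suffice. For non-convex $M$ the longer chains express exactly what a variational inequality demands beyond stability. The theorem is modeled on Rockafellar's characterization of subdifferentials by cyclic monotonicity [17].

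**Proof.** If (5) holds, insert $(m,x)=(m_i,x_i)$ and sum with the weights $\pi_i$. Convexity and stationarity give $\sum_i\pi_i\mathcal R(x_i)\le\sum_j\pi_j\mathcal R(m_j)$, and (10) follows.

For the converse put $\gamma(m,x)=\psi(\|x-m\|)-\varphi(\|F(x)-F(m)\|)$. Write $[m]$ for the Dirac measure at $m$, and $\bar\mu$ for the barycenter of a finitely supported probability measure $\mu$ on $M$. Let $V$ be the space of finitely supported signed measures on $M$ of total mass zero. Each $\nu\in V$ can be written as a finite sum $\sum_i\pi_i(\mu_i-[m_i])$ with $\pi_i>0$ and probability measures $\mu_i$. Define

$$p(\nu)=\sup\sum_i\pi_i\,\gamma(m_i,\bar\mu_i)\in(-\infty,\infty],$$

the supremum being taken over all such representations. Then $p$ is superadditive and positively homogeneous.

In a representation of $\nu=0$ we have $\lambda:=\sum_i\pi_i[m_i]=\sum_i\pi_i\mu_i$. Hence $P_{ij}=\mu_i(\{m_j\})\,\pi_j/\lambda(\{m_j\})$ defines a stationary chain with $x_i=\bar\mu_i$, and (10) yields $p(0)=0$. Consequently $p(\nu)\le-p(-\nu)<\infty$ for all $\nu$.

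The Hahn–Banach theorem provides a linear functional $\Lambda\ge p$ on $V$. Fix $m_0\in M$ and set $r(m)=\Lambda([m]-[m_0])$. Then $\int r\,d\mu\ge r(m)+\gamma(m,\bar\mu)$ for all $\mu$ and $m$. The convex functional

$$\mathcal R(x)=\inf\Big\{\int r\,d\mu:\ \bar\mu=x\Big\},\qquad\inf\emptyset=\infty,$$

therefore satisfies $\mathcal R(x)\ge r(m)+\gamma(m,x)$ on $\mathcal D$. As $\gamma(m,m)=0$, it also satisfies $\mathcal R(m)=r(m)$. This is (5). □

The criterion shows that a smooth kind of non-convexity does no harm.

**Corollary 1.** *Let $Y$ be a Hilbert space and let (6), (7) and (3) with $\omega(t)=Lt$ hold. Assume that*

$$\operatorname{dist}\Big(\sum_jp_jm_j,\,M\Big)\le C\sum_jp_j\|m_j-m\|^2 \tag{11}$$

*for all $m\in M$ and all convex combinations of points $m_j\in M$. Then some penalty satisfies (5) with $\psi(t)=t$ and $\varphi(t)=\beta t$ for some $\beta>0$.*

**Proof.** By (3) and (8), $\|x-m\|\le C\operatorname{dist}(x,M)+C\|T(x-m)\|$ for $x\in X$ and $m\in M$. For a stationary chain we have

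$$\sum_i\pi_i\operatorname{dist}(x_i,M)\le C\sum_{i,j}\pi_iP_{ij}\|T(m_j-m_i)\|^2=2C\sum_i\pi_i\langle Tm_i,T(m_i-x_i)\rangle .$$

Since $M$ is bounded, (10) follows from (8). □

By Taylor expansion at $m$, condition (11) holds for compact $C^2$ submanifolds without boundary.

We now turn to arbitrary sets $M$. Given (3), (8) and (9), define the convex index function $\psi(s)=c_Y(\omega^{-1}(s)/K_1)^q$. It satisfies $\psi^{-1}(t)\le C\omega(t^{1/q})$ and

$$\psi(\|m-m'\|)\le c_Y\|T(m-m')\|^q\qquad\text{for all } m,m'\in M. \tag{12}$$

**Theorem 2.** *Let (3), (6), (7) hold and let $Y$ be $q$-convexifiable.*

*(i) There is a continuous penalty $\mathcal R$ of superlinear growth for which every $m\in M$ satisfies (4), with uniformly bounded source elements $w_m$, and*

$$\mathcal R(x)-\mathcal R(m)-\langle F'(m)^*w_m,x-m\rangle\ge\psi(\|x-m\|)\qquad\text{for all } x\in X. \tag{13}$$

*In particular, (5) holds with $\varphi(t)=\beta t$.*

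*(ii) Suppose that $x_0+s(m-x_0)\in M$ for all $m\in M$ and $|s|\le1$, and let $\rho>0$, $p\ge1$. Then there is an equivalent norm $|\cdot|$ on $X$ such that, for $\mathcal R(x)=|x-x_0|^p$, every $m\in M$ with $\|m-x_0\|\ge\rho$ satisfies (4), with uniformly bounded source elements. If moreover $M$ is compact, $X$ is reflexive and $T$ is injective, then for any $\varepsilon\in(0,1)$ one can achieve $(1-\varepsilon)\|x\|\le|x|\le(1+\varepsilon)\|x\|$.*

*In both cases, for the indicated elements $m$, all $x\in X$ and $0\le t\le1$,*

$$\mathcal R(x)\le\mathcal R(m)+t\ \text{ and }\ \|T(x-m)\|\le t\quad\Longrightarrow\quad\|x-m\|\le C\omega(t^{1/q}). \tag{14}$$

**Proof.** By (7) and the Hahn–Banach theorem, each $T^*v$ equals $F'(m)^*w$ for some $w$ with $\|w\|\le\|v\|$. It therefore suffices to find subgradients of the form $T^*v$ with bounded $v$.

(i) We use the supremum construction familiar from the convex extension of jets (cf. [1]). Choose $v_m\in\partial\phi(Tm)$. These elements are bounded, and we set

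$$\mathcal R(x)=\sup_{m\in M}\big\{\phi(Tm)+\langle v_m,T(x-m)\rangle+\psi(\|x-m\|)\big\}. \tag{15}$$

This functional is convex and bounded on bounded sets, hence continuous. It grows superlinearly because $\psi$ does. For $x=m'\in M$, each term in braces is at most $\phi(Tm')$ by (12) and (9), with equality for $m=m'$. Thus $\mathcal R(m)=\phi(Tm)$ on $M$, and (13) can be read off from (15). Together with (8) it gives (5) and (14).

(ii) We may assume $x_0=0$ and that the set $M_\rho=\{m\in M:\|m\|\ge\rho\}$ is nonempty. Since $0\in M$, (12) shows that $N(Tm)\ge\rho_1$ on $M_\rho$ for some $\rho_1\in(0,1]$. The set $S=\{m/N(Tm):m\in M_\rho\}$ is symmetric, and $\rho_1S\subseteq M$.

For $u\in S$ choose $v_u\in\partial\phi(Tu)$ and put

$$\xi_u=T^*v_u,\qquad P_ux=x-\langle\xi_u,x\rangle u.$$

Then $\langle\xi_u,u\rangle=1$, $|\langle\xi_u,x\rangle|\le N(Tx)$, $P_uu=0$, and $\|P_u\|\le C_1$ uniformly. Let $\chi(s)=\psi(\rho_1s/C_1)$ and

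$$B=\{x\in X:\ |\langle\xi_u,x\rangle|+\chi(\|P_ux\|)\le1\ \text{ for all } u\in S\}.$$

This is a bounded, closed, convex and symmetric neighborhood of zero, so it is the unit ball of an equivalent norm $|\cdot|_0$. For $u,u'\in S$, (12) and (9) give

$$\chi(\|P_uu'\|)\le\psi(\rho_1\|u'-u\|)\le c_Y\|T(u'-u)\|^q\le1-\langle\xi_u,u'\rangle .$$

Applying this to $\pm u'$ we find $S\subseteq B$. Since $|\langle\xi_u,x\rangle|\le|x|_0$, it follows that $|u|_0=1$ and that $\xi_u$ is a subgradient of $|\cdot|_0$ at every positive multiple of $u$. This proves (4) for $|\cdot|=|\cdot|_0$.

Under the hypotheses of (14), put $u=m/N(Tm)$ and $\tilde x=x/N(Tm)$. Then $|\tilde x|_0\le1+t'$ and $|\langle\xi_u,\tilde x\rangle-1|\le t'$ with $t'=Ct$. From $\tilde x/(1+t')\in B$ we obtain

$$\chi\Big(\frac{\|P_u\tilde x\|}{1+t'}\Big)\le1-\frac{1-t'}{1+t'}\le2t'.$$

Therefore $\|\tilde x-u\|\le\|P_u\tilde x\|+t'\|u\|\le C\omega(t^{1/q})$, which is (14).

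Under the additional assumptions, $S$ is compact and the range of $T^*$ is dense in $X^*$. Hence this range contains finitely many $\eta_i$ with $\|\eta_i\|\le1$ and $\max_i|\langle\eta_i,u\rangle|\ge(1-\varepsilon)\|u\|$ on $S$. Put

$$|x|_1=\max\{(1-\varepsilon)\|x\|,\ \max_i|\langle\eta_i,x\rangle|\},\qquad|x|=|x|_1+\varepsilon'|x|_0,$$

with $\varepsilon'>0$ so small that $\varepsilon'|x|_0\le\varepsilon\|x\|$. At each $u\in S$ one of the functionals $\pm\eta_i$ is a subgradient of $|\cdot|_1$. So (4) persists, and $|\tilde x|_1\ge|u|_1-C\|T(\tilde x-u)\|$. The hypotheses of (14) thus again imply $|\tilde x|_0\le1+Ct$, and we conclude as before. □

**Remark 2.** Condition (7) cannot simply be omitted, however small $c_{tc}$ is. Fix $\zeta\in C_c^\infty(0,\infty)$ with $\zeta(1)=1$. For large $n$ put $\kappa=\tan^2(\pi/2n)$ and

$$g(y)=\kappa\,\zeta(|y|)\cos(n\arg y)\,y,\qquad y\in\mathbb R^2,$$

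so that $\lambda:=\sup\|g'\|=O(1/n)$. On $\mathcal D=\mathbb R^2\times[-1,1]$ let $F(z,s)$ be the solution $y$ of $y+sg(y)=z$. For $x=(z,s)$ and $\bar x=(\bar z,\bar s)$ with images $y$ and $\bar y$ one computes

$$F'(x)(\bar x-x)=(I+sg'(y))^{-1}\big(\bar y-y+\bar s(g(\bar y)-g(y))\big).$$

Hence (6) holds with $c_{tc}=2\lambda/(1-\lambda)$.

Let $y_i$ be the unit vector with angle $\pi i/n$, and let $M$ consist of the $2n$ points $m_i=((1+\kappa)y_i,(-1)^i)$. Then $F(m_i)=y_i$, so (3) holds with a linear $\omega$. However, $x_i=\frac12(m_{i-1}+m_{i+1})=((1-\kappa)y_i,(-1)^{i+1})$ also satisfies $F(x_i)=y_i$. Thus (10) fails for all $\psi$ and $\varphi$.

The assumption on $Y$ in theorem 2 is necessary as well.

**Theorem 3.** *Fix $Y$, and consider all Banach spaces $X$, operators $F=T\in\mathcal L(X,Y)$ and bounded sets $M$ satisfying (3) with $\omega(t)=t$.*

*(i) Each of these problems admits a penalty and index functions with (5) if and only if $Y$ is superreflexive.*

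*(ii) For $q\ge2$, each of them admits (5) with $\psi^{-1}(\varphi(t))=O(t^{1/q})$ as $t\to0$ if and only if $Y$ is $q$-convexifiable.*

**Proof.** Sufficiency follows from theorem 2 and Pisier's theorem. For necessity we use the barycenter map on a Lipschitz-free space (cf. [6]). Let $B_Y$ be the closed unit ball of $Y$, and let $X$ be the completion of the finitely supported measures on $B_Y$ under

$$\|\mu\|=\sup\Big\{\int g\,d\mu:\ |g(0)|\le1,\ \operatorname{Lip}(g)\le1\Big\}.$$

Put $T\mu=\int z\,d\mu(z)$ and $M=\{[y]:y\in B_Y\}$. Then $\|T\|\le1$, $M$ is bounded, and (3) holds with $\omega(t)=t$.

Assume (5) and set $r(y)=\mathcal R([y])$. Take $m=[y]$ and insert first $x=[y']$ and then $x=\frac12([y+h]+[y-h])$. In the second case $Tx=Tm$, and the test function $g=\|\cdot-y\|$ shows $\|x-m\|\ge\|h\|$. We obtain

$$|r(y)-r(y')|\le\varphi(\|y-y'\|),\qquad\tfrac12\big(r(y+h)+r(y-h)\big)-r(y)\ge\psi(\|h\|). \tag{16}$$

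Replacing $r$ by $\frac12(r(y)+r(-y))-r(0)$, we may assume that $r$ is even and $r(0)=0$. By (16), $r$ is continuous and convex, and $\psi(\|y\|)\le r(y)\le\varphi(\|y\|)$.

As in [2] we pass to a sublevel set. The set $B=\{r\le\psi(1/2)\}\subseteq\frac12B_Y$ is the unit ball of an equivalent norm $N$. Let $y,y'\in B$, and let $t\le1/2$ satisfy $\varphi(t)\le\psi(\|y-y'\|/2)$. By (16), $\frac12(y+y')+tB_Y\subseteq B$. Since $B\subseteq B_Y$, this gives $N(\frac12(y+y'))\le1-t$. So $N$ is uniformly convex. In case (ii) we may take $t=c\|y-y'\|^q$. □

## 3. Convergence rates with *a priori* parameter choice

In this section $F=T$ is linear. We call $x$ a *regularized solution* for the penalty $\mathcal R$ and the data $y^\delta$ if $\mathcal R(x)<\infty$ and

$$\|Tx-y^\delta\|\le\|T\tilde x-y^\delta\|\qquad\text{whenever }\mathcal R(\tilde x)\le\mathcal R(x). \tag{17}$$

Every minimizer of $\|Tx-y^\delta\|^r+\alpha\mathcal R(x)$, for any $r,\alpha>0$, has this property. A lower bound for all regularized solutions therefore applies to all parameter choices, including those that know $x^\dagger$.

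**Lemma 1.** *Let the norm of $Y$ have a Gâteaux derivative $j(b)$ at every $b\ne0$. Let $x$ be a regularized solution for the data $y^\delta$, with $b=y^\delta-Tx\neq0$, and let $\mathcal R(\tilde x)\le\mathcal R(x)$. Then $\langle j(b),T(\tilde x-x)\rangle\le0$, and*

$$\langle j(b),\tilde y-y^\delta\rangle\le\|\tilde y-T\tilde x\|-\|b\|\qquad\text{for all }\tilde y\in Y. \tag{18}$$

**Proof.** On the segment from $x$ to $\tilde x$ we have $\mathcal R\le\mathcal R(x)$, so the residual there is at least $\|b\|$. Differentiation at $x$ gives the first claim. For (18), write $\tilde y-y^\delta=T(\tilde x-x)+(\tilde y-T\tilde x)-b$ and use $\|j(b)\|=1$ and $\langle j(b),b\rangle=\|b\|$. □

We apply the lemma to the following *test problem*, with parameters $2\le q<\infty$ and $0<\theta\le1$. Let $X=Y\cong\ell^q$ be the $\ell^q$-sum of blocks indexed by integers $n\ge1$, $k\ge0$. The block $(n,k)$ is

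$$\ell^q(\{1,\dots,n\}\times\mathbb N)\oplus_q\ell^q(\mathbb N^n),\qquad\text{and on it}\quad T(x',x'')=(x',2^{-k}x'').$$

The operator $T$ is injective and $\|T\|=1$. With $e$ denoting unit vectors, let $M$ consist, in each block, of the points

$$m_i=(z_i,h_ne_i),\qquad z_i=n^{-1/q}\sum_{l=1}^ne_{(l,i_l)},\qquad h_n=n^{-\theta/q},\qquad i\in\mathbb N^n .$$

For distinct points of one block, $d=\|z_i-z_{i'}\|$ lies in $[n^{-1/q},2]$, and $\|m_i-m_{i'}\|\le d+2h_n\le4d^\theta$. Points of different blocks have distance at most $4$, while their images have distance at least $1$. Hence (3) holds with $\omega(t)=4t^\theta$.

**Proposition 1.** *In the test problem let $n\in\mathbb N$, $0<\delta\le h_n$ and $\beta>0$ satisfy*

$$n\delta>4\,(16\beta/\delta)^{q-1}. \tag{19}$$

*Then for every penalty there are $x^\dagger\in M$ and $y^\delta$ with (2) such that every regularized solution $x$ satisfies*

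$$\|x-x^\dagger\|>h_n/8\qquad\text{or}\qquad\min\{\|x-x^\dagger\|,\ \|Tx-y^\delta\|\}>\beta. \tag{20}$$

**Proof.** Choose $k$ with $\varepsilon:=2^{-k}h_n\in(\delta/2,\delta]$ and work in the block $(n,k)$. The data $y_i=(z_i,\frac\varepsilon2e_i)$ satisfy $\|y_i-Tm_i\|\le\delta$.

Suppose that for each $i\in\mathbb N^n$ there is a regularized solution $x_i$ for $y_i$ that violates (20) with $x^\dagger=m_i$. The residual $b_i=y_i-Tx_i$ has norm at most $2$. Its first component in the block is $b_i'=z_i-x_i'$, whose norm is bounded both by the error and by $\|b_i\|$. Hence its two components satisfy

$$\|b_i'\|\le\beta,\qquad\|b_i''+\tfrac\varepsilon2e_i\|\le\varepsilon/8.$$

Fix $\kappa>0$ and give $i$ the color $\lfloor\|b_i\|/\kappa\rfloor$. By the product Ramsey theorem [7], every finite coloring of $\mathbb N^n$ is constant on some box $Q=Q_1\times\dots\times Q_n$ with $|Q_l|=2$. Let $i$ maximize $\mathcal R(x_i)$ over such a box. Let $i'$ run through the $n$ points of $Q$ that differ from $i$ in exactly one coordinate.

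Put $J=\|b_i\|^{q-1}j(b_i)$. Its coordinates are obtained from those of $b_i$ by applying $s\mapsto|s|^{q-2}s$. Inequality (18) yields

$$\langle J,y_{i'}-y_i\rangle\le2^{q-1}\kappa .$$

We average over $i'$. The second component of $y_{i'}-y_i$ is $\frac\varepsilon2(e_{i'}-e_i)$, and it contributes at least

$$\frac\varepsilon2\Big[\Big(\frac{3\varepsilon}8\Big)^{q-1}-\Big(\frac\varepsilon8\Big)^{q-1}\Big]\ge\varepsilon\Big(\frac\varepsilon8\Big)^{q-1}\ge\frac\delta2\Big(\frac\delta{16}\Big)^{q-1}.$$

The vectors $z_{i'}-z_i$ have disjoint supports, so their average has norm $2^{1/q}/n\le2/n$. Therefore

$$\frac\delta2\Big(\frac\delta{16}\Big)^{q-1}-\frac2n\beta^{q-1}\le2^{q-1}\kappa .$$

Since $\kappa$ is arbitrary, this contradicts (19). □

**Theorem 4.** *(i) Let $Y$ be a Hilbert space, let $F=T$ satisfy (3), and let $\mathcal R$ be given by (15). For $x^\dagger\in M$ and $0<\alpha\le\frac12$, every minimizer $x$ of*

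$$\tfrac12\|Tx-y^\delta\|^2+\alpha(1-\alpha)\,\mathcal R\Big(\frac x{1-\alpha}\Big) \tag{21}$$

*satisfies $\|x-x^\dagger\|\le\alpha\|x^\dagger\|+\omega\big(\delta\sqrt{2/\alpha}\big)$. Minimizers exist if $X$ is reflexive. For $\omega(t)=Ct^\theta$, the choice $\alpha=\delta^{2\theta/(2+\theta)}$ gives the rate $O(\delta^{2\theta/(2+\theta)})$.*

*(ii) In the test problem with $q=2$, for every $\delta\le1/8$ and every penalty there are $x^\dagger\in M$ and $y^\delta$ with (2) such that every regularized solution satisfies*

$$\|x-x^\dagger\|\ge\tfrac1{65}\,\delta^{2\theta/(2+\theta)} .$$

**Proof.** (i) Existence follows from convexity, continuity and coercivity. Write $x=(1-\alpha)u$ and $h=(1-\alpha)T(u-x^\dagger)$, and compare the values of (21) at $x$ and at $(1-\alpha)x^\dagger$. Here $v_{x^\dagger}=Tx^\dagger$, so after inserting (13) the terms $\alpha\langle Tx^\dagger,h\rangle$ cancel. What remains is

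$$\tfrac12\|h\|^2-\langle h,y^\delta-Tx^\dagger\rangle+\alpha(1-\alpha)\,\psi(\|u-x^\dagger\|)\le0 .$$

Hence $\psi(\|u-x^\dagger\|)\le\delta^2/\alpha$. The estimate follows from $\psi=\frac12(\omega^{-1})^2$ and $x-x^\dagger=(1-\alpha)(u-x^\dagger)-\alpha x^\dagger$.

(ii) Let $E=\delta^{2\theta/(2+\theta)}$ and $n=\lceil\delta^{-4/(2+\theta)}\rceil$. Then $h_n\ge E/2\ge\delta$ and $n\delta^2\ge E$. So (19) holds with $\beta=E/65$, and both alternatives in (20) give the claim. □

## 4. Convergence rates with *a posteriori* parameter choice

We return to nonlinear $F$. Starting from $x_0\in\mathcal D$, put

$$g_k=F(x_k)-y^\delta,\qquad\gamma_k=\max\{\|g_k\|,\tau\delta\},\qquad\ell_k(x)=\|F'(x_k)(x-x_k)+g_k\|.$$

A *step of the IRGNM* with penalty $\mathcal R$ selects any $x_{k+1}\in\mathcal D$ with

$$\ell_k(x_{k+1})\le\overline\sigma\gamma_k,\qquad\mathcal R(x_{k+1})\le\inf\{\mathcal R(x):x\in\mathcal D,\ \ell_k(x)\le\underline\sigma\gamma_k\}+\delta^2 . \tag{22}$$

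This includes the steps of [14, section 4]. There $\|g_k\|>\tau\delta$, and $x_{k+1}$ minimizes $\ell_k^r+\alpha_k\mathcal R$, with $\alpha_k$ chosen so that $\underline\sigma\|g_k\|\le\ell_k(x_{k+1})\le\overline\sigma\|g_k\|$. The form (22) spares us assumptions on the existence of minimizers. As in [14] we require

$$c_{tc}+\frac{1+c_{tc}}\tau\le\underline\sigma\le\overline\sigma<1-2c_{tc}, \tag{23}$$

which can be met if $c_{tc}<1/3$. We stop at $k_*=\min\{k\ge1:\|g_k\|\le\tau\delta\}$. The argument for the next statement is that of [14].

**Proposition 2.** *Let (2), (6), (23) hold with $\delta>0$, and let $\mathcal R$ be bounded below and finite at $x^\dagger$. Then a step (22) exists from every $x_k\in\mathcal D$, and every such step satisfies*

$$\mathcal R(x_{k+1})\le\mathcal R(x^\dagger)+\delta^2,\qquad\|g_{k+1}\|\le\frac{\overline\sigma+c_{tc}}{1-c_{tc}}\,\gamma_k .$$

*In particular, $k_*=O(|\log\delta|)$ as $\delta\to0$.*

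**Proof.** By (6) and (23), $\ell_k(x^\dagger)\le\delta+c_{tc}(\|g_k\|+\delta)\le\underline\sigma\gamma_k$. So $x^\dagger$ competes in the infimum in (22), which gives existence and the first inequality. Again by (6),

$$\|g_{k+1}\|\le\overline\sigma\gamma_k+c_{tc}(\|g_{k+1}\|+\|g_k\|).$$

This is the second inequality, and the factor in it is less than one by (23). □

**Theorem 5.** *Let (2), (3), (6), (7), (23) hold, let $Y$ be $q$-convexifiable, and let $\delta>0$ be sufficiently small.*

*(i) With the penalty (15),*

$$\|x_{k_*}-x^\dagger\|\le C\,\omega(\delta^{1/q})\qquad\text{for all } x^\dagger\in M .$$

*In the situation of theorem 2(ii), the same holds with the penalty $|x-x_0|^p$ for all $x^\dagger\in M$ with $\|x^\dagger-x_0\|\ge\rho$.*

*(ii) Let $Y$ be a Hilbert space and $\mathcal R$ as in (15). Let $\hat x$ result from one more step (22), starting at $x_{k_*}$, with the convex penalty $\mathcal R(x)-\langle Tx_{k_*},Tx\rangle$. Then*

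$$\|\hat x-x^\dagger\|\le C\,\omega(\delta)\qquad\text{for all } x^\dagger\in M .$$

**Remark 3.** The tilted step linearizes the concave part of $\mathcal R-\frac12\|T\cdot\|^2$. It is related to Bregman iteration and to the use of non-convex penalties within convex functionals, see [18]. The lower bounds do not apply to it, because the tilt depends on the data.

**Proof.** (i) By (8), $\|T(x_{k_*}-x^\dagger)\|\le t:=2(1+\tau)\delta$. Proposition 2 and (14) give the claim.

(ii) The tilted penalty is bounded below, since $\mathcal R$ grows superlinearly. Proposition 2 yields $\|F(\hat x)-y^\delta\|\le\tau\delta$, hence $\|T(\hat x-x^\dagger)\|\le t$, and also

$$\mathcal R(\hat x)-\mathcal R(x^\dagger)\le\langle Tx_{k_*},T(\hat x-x^\dagger)\rangle+\delta^2 .$$

Inserting (13) with $v_{x^\dagger}=Tx^\dagger$, we arrive at

$$\psi(\|\hat x-x^\dagger\|)\le\langle T(x_{k_*}-x^\dagger),T(\hat x-x^\dagger)\rangle+\delta^2\le t^2+\delta^2 .$$

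As $\psi^{-1}(s)\le C\omega(s^{1/2})$, the assertion follows. □

For linear $F$ the iterates of [14] are Tikhonov minimizers, and hence regularized solutions. If $X$ is reflexive, the rate in theorem 5(i) is always attained by a regularized solution: minimize $\mathcal R$ subject to $\|Tx-y^\delta\|\le\tau\delta$ and take a minimizer of least residual. The next theorem shows that no penalty does better in general.

**Theorem 6.** *Let $Y=L^R(0,1)$, $1<R\le\infty$, and $0<\theta\le1$. There are a reflexive space $X$, an injective $T\in\mathcal L(X,Y)$ and a bounded set $M$ satisfying (3) with $\omega(t)=4t^\theta$ that have the following property. For all $\tau\ge1$, $\delta\le(32\tau)^{-2}$ and every penalty, there are $x^\dagger\in M$ and $y^\delta$ with (2) such that every regularized solution with $\|Tx-y^\delta\|\le\tau\delta$ satisfies*

$$\|x-x^\dagger\|\ge\frac{\delta^{\theta/\max\{2,R\}}}{256\,\tau}\quad\text{if }R<\infty,\qquad\qquad\|x-x^\dagger\|\ge\frac1{512\,\tau}\quad\text{if }R=\infty .$$

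**Proof.** For $R<\infty$ take the test problem with $q=\max\{2,R\}$. The space $\ell^q$ embeds isometrically in $L^R(0,1)$, by disjointly supported functions if $q=R$ and by independent Gaussian variables if $q=2$. All data used lie in this copy of $\ell^q$.

Put $\beta=\tau\delta$ and $n=\lceil(16\tau)^q/\delta\rceil$. Then (19) holds and $h_n\ge\delta^{\theta/q}/(32\tau)\ge\delta$. The second alternative in (20) is excluded by the bound on the residual, so the error exceeds $h_n/8$.

For $R=\infty$ take the $\ell^2$-sum of the test problems for $q=2,3,\dots$, and let $M$ be the union of their sets. Estimate (3) persists. The sum is smooth, reflexive and separable, and the last property allows an isometric embedding in $L^\infty(0,1)$.

The proof of proposition 1 applies in each summand. Indeed, let $b^{(q)}$ be the part of a residual $b$ in the $q$th summand. The functional $J$ formed from $b^{(q)}$ equals the restriction of $j(b)$ times $\|b\|\,\|b^{(q)}\|^{q-2}$, and this factor is again at most $2^{q-1}$. It remains to choose $q$ with $\delta^{\theta/q}\ge1/2$. □

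## 5. Two examples

The test problem was built for the purpose. Our first example shows that saturation also occurs for a compact convolution operator and a one-parameter family of solutions.

On the circle $\mathbb R/2\pi\mathbb Z$ with normalized measure let $X=L^1$ and $Y=L^2$. For $\frac12<a<\frac32$, let $T$ multiply the $k$th Fourier coefficient by $|k|^{-a}$ for $k\ne0$ and leave the mean unchanged. Up to an isometry of $Y$, the case $a=1$ is periodic numerical differentiation. Let $M$ consist of the square waves

$$m_t=\operatorname{sgn}\sin(\cdot-t),\qquad t\in\mathbb R.$$

Their Fourier coefficients have modulus $2/(\pi|k|)$ for odd $k$ and vanish otherwise. For $|t-s|\le\pi$, both $\|m_t-m_s\|_{L^1}$ and $\|T(m_t-m_s)\|_{L^2}$ are of exact order $|t-s|$. For the second norm, use $k=1$ for the lower bound and $\sum_{k\neq0}|k|^{-2a}<\infty$ for the upper bound. So the best possible rate is $\delta$, and theorem 5(ii) attains it.

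**Theorem 7.** *In this example let $\tau>1$. There is $c>0$ such that, for all sufficiently small $\delta$ and every penalty $\mathcal R$, each of the following statements holds for some $x^\dagger\in M$ and some $y^\delta$ with (2).*

*(i) Every regularized solution with $\|Tx-y^\delta\|=\tau\delta$ satisfies $\|x-x^\dagger\|_{L^1}\ge c\,\delta^{2/(2a+1)}$.*

*(ii) If $a=1$, every minimizer of $\frac12\|Tx-y^\delta\|^2+\mathcal R(x)$ satisfies $\|x-x^\dagger\|_{L^1}\ge c\,\delta^{2/3}$.*

*(iii) If $a=1$, every regularized solution satisfies $\|x-x^\dagger\|_{L^1}\ge c\,\delta^{4/5}$.*

*The order in (i) is attained by $\mathcal R=\|\cdot\|_{L^\infty}$, and that in (ii) by the indicator function of $\{\|x\|_{L^\infty}\le1\}$.*

**Remark 4.** In (i) and (ii), complete knowledge of the family $M$ therefore gives a convex penalty no better order than the bare information $|x^\dagger|\le1$. Statement (ii) covers all *a priori* parameter choices, since $\alpha(\delta)$ can be absorbed in $\mathcal R$. As $a\to\frac32$, the exponent in (i) tends to the exponent $\frac12$ of theorem 5(i).

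**Proof.** For $\ell=2\pi/n$ with large $n$ put $Hx=\frac12(x(\cdot+\ell)+x(\cdot-\ell))-x$. This operator has the multiplier $\cos k\ell-1\in[-2,0]$, and

$$A^2:=\|HTm_t\|^2=\frac4{\pi^2}\sum_{k\text{ odd}}\frac{(1-\cos k\ell)^2}{|k|^{2+2a}}\asymp\ell^{2a+1}, \tag{24}$$

as one sees by splitting the sum at $|k|=1/\ell$. For $a=1$ we have $(T^2m_t)''=-m_t$, so that

$$\|HT^2m_t\|_{L^\infty}\le\ell^2/2. \tag{25}$$

In each case we specify data $y_t$ for the $n$ values $t\in\ell\mathbb Z/2\pi\mathbb Z$. It suffices to bound $e=\max_t\|x_t-m_t\|_{L^1}$ from below for an arbitrary selection of solutions $x_t$ of the kind in question.

For (i) and (ii) choose $\ell\asymp\delta^{2/(2a+1)}$ with $c\delta\le A\le\delta$, and put $y_t=(I+\frac14H)Tm_t$ and $b_t=y_t-Tx_t$. We claim that there is a $t$ with

$$\langle b_t,y_s-y_t\rangle\le0\qquad\text{for all } s .$$

In case (i), take $t$ maximizing $\mathcal R(x_t)$ and use (18). In case (ii), take $t$ maximizing the minimal value $V_t$ of the functional. Since $T^*b_t\in\partial\mathcal R(x_t)$, convexity gives $V_s\ge V_t+\langle b_t,y_s-y_t\rangle$, and the claim follows.

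Put $v=Hy_t=\frac12(y_{t+\ell}+y_{t-\ell})-y_t$. Then $\langle b_t,v\rangle\le0$. Since $I+\frac14H\ge\frac12I$, we get

$$\tfrac18A^2\le\langle y_t-Tm_t,v\rangle\le\langle T(x_t-m_t),v\rangle . \tag{26}$$

(i) We have $|\hat v(k)|\le\min\{2,k^2\ell^2\}|k|^{-1-a}$ for $k\neq0$, and $\hat v(0)=0$. For $|k|\le\kappa/\ell$ use $\|T(x_t-m_t)\|\le(1+\tau)\delta$. For the other frequencies use that the Fourier coefficients of $x_t-m_t$ are bounded by $e$. Then (26) gives

$$c\,\ell^{2a+1}\le C\kappa^{3/2-a}\ell^{2a+1}+Ce\,(\ell/\kappa)^{2a}.$$

Fixing $\kappa$ small enough, we obtain $e\ge c\ell$.

(ii) The operator $I+\frac14H$ is an average of translations, so (25) implies $\|Tv\|_{L^\infty}\le\ell^2/2$. By (26), $e\ge A^2/(4\ell^2)\ge c\ell$.

(iii) Now take $\ell\asymp\delta^{2/5}$ and $y_t=Tm_t+\delta HTm_t/A$. Let $t$ maximize $\mathcal R(x_t)$, and put $\tilde x=\frac12(x_{t+\ell}+x_{t-\ell})$. Lemma 1 gives $\langle y_t-Tx_t,T(\tilde x-x_t)\rangle\le0$, which is trivially true for a vanishing residual. Here

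$$y_t-Tx_t=\delta HTm_t/A-T(x_t-m_t),\qquad T(\tilde x-x_t)=HTm_t+E,\qquad\|E\|\le Ce .$$

Expanding and using (25), we find $\delta A\le e\ell^2/2+C\delta e+Ce^2$. This means $c\,\delta^{8/5}\le Ce\,\delta^{4/5}+Ce^2$, and so $e\ge c\,\delta^{4/5}$.

For the two penalties in the last assertion, the solutions in question satisfy $|x|\le1$ and $\|T(x-x^\dagger)\|\le(1+\tau)\delta$. Let $\tilde m$ be a mollification of $x^\dagger$ at scale $\ell$. Then $\|x^\dagger-\tilde m\|_{L^1}\le C\ell$ and $\|T^{-1}\tilde m\|_{L^2}\le C\ell^{1/2-a}$. Consequently

$$\|x-x^\dagger\|_{L^1}=\int x^\dagger(x^\dagger-x)\le C\ell+C\ell^{1/2-a}\delta,$$

and $\ell=\delta^{2/(2a+1)}$ gives the upper bound. □

The second example is a version of the potential problem in [14, section 5]. Let $\Omega$ be a smooth bounded domain of dimension at most three, let $X=Y=L^2(\Omega)$, and let $F(x)=u$ solve

$$-\Delta u+xu=0\ \text{ in }\Omega,\qquad u=1\ \text{ on }\partial\Omega .$$

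We take $\mathcal D=\{x:0\le x\le\gamma,\ \|x-x_0\|_{L^2}\le\rho_0\}$ with $0\le x_0\le\gamma$. With $V=H^2(\Omega)\cap H^1_0(\Omega)$ and $A(x)=-\Delta+x:V\to L^2(\Omega)$, one has $F'(x)h=-A(x)^{-1}(hF(x))$ and

$$F(\bar x)-F(x)-F'(x)(\bar x-x)=-A(x)^{-1}\big((\bar x-x)(F(\bar x)-F(x))\big).$$

By elliptic regularity and duality, $\|A(x)^{-1}g\|_{L^2}\asymp\|g\|_{V^*}$ uniformly on $\mathcal D$. Since $L^1\subset V^*$, we recover the known estimate (6) with $c_{tc}\le C\rho_0$, cf. [9].

By the maximum principle, $F(x)\ge F(\gamma)\ge c>0$. Therefore $F(x)$ and $1/F(x)$ are bounded in the algebra $H^2(\Omega)$, and $\|F'(x)h\|_{L^2}\asymp\|h\|_{V^*}$. So (7) holds with $T$ a multiple of the inverse Dirichlet Laplacian.

For small $\rho_0$, theorems 2 and 5 thus apply with $q=2$ to every set $M\subseteq\mathcal D$ satisfying (3). In particular, after a change of penalty the benchmark source condition holds on such a set even if its elements are discontinuous and satisfy no boundary conditions.

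## 6. Conclusions and remarks

Once the penalty may be chosen, a variational source condition is equivalent to conditional stability along stationary chains. Under (6) and (7), ordinary conditional stability suffices for superreflexive data spaces, at the price of replacing $\delta$ by $\delta^{1/q}$. In $L^R$, $1<R<\infty$, no convex penalty avoids this price in the worst case if the discrepancy principle is used. For Hilbert data, a better parameter choice recovers only part of the loss, whereas one tilted Gauss–Newton step recovers all of it.

Several questions remain. The lower bounds concern the worst error over $M$, and the critical $x^\dagger$ may change with $\delta$. We do not know the exact exponent for free parameter choice in $L^R$ with $R\ne2$, nor whether the exponent $4/5$ in theorem 7(iii) is sharp. The norms of theorem 2(ii) need not be smooth or strictly convex. Finally, it would be useful to identify sets $M$ for which (15), or a sufficiently accurate substitute, can be evaluated efficiently.
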